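\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Sgeo}{S_{\mathrm{geo}}}
\newcommand{\Sall}{S^{+}}
\newcommand{\rcov}{\mathrm{r}_{\mathrm{cov}}}
\newcommand{\rall}{\mathrm{r}^{+}}
\newcommand{\ctr}{\mathrm{ctr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight Bounds for Approximating the Weighted Geometric Median\\ in Byzantine Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
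\maketitle

\begin{abstract}
In collaborative learning, $n$ clients aggregate their gradients, usually with weights given by the sizes of their datasets. For equal weights and $t<n/3$ Byzantine clients, Cambus, Melnyk, Milentijevi\'c and Schmid proposed a hyperbox algorithm as a $2\sqrt d$-approximation of the geometric median in $\R^d$. We show that no guarantee of this kind extends to unequal weights. Already in the plane, with one Byzantine client and public weights, every algorithm has approximation ratio $\Omega(\sqrt n)$. The weighted mean, in contrast, admits ratio $1$. We determine the optimal ratio together with its leading constant. If the weights differ by a factor of at most $\rho$, it is $\Theta(\min\{\rho,\sqrt n\})$ for every $d\ge2$ and every $1\le t<n/3$. It is asymptotic to $\rho/4$ for $1\ll\rho\ll\sqrt n$, and to $\sqrt{(n-t)/32}$ for unrestricted weights. An approximate agreement algorithm attains these bounds.
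\end{abstract}

\section{Introduction}

Clients that train a model together have to combine their gradients, even though some of them may be faulty. The geometric median is a common aggregation rule for this purpose, since a small share of outliers cannot move it arbitrarily far. The median of the non-faulty vectors is still out of reach, because a Byzantine client that follows the protocol with a false input cannot be identified.

Cambus, Melnyk, Milentijevi\'c and Schmid~\cite{source} therefore compare the error of an algorithm with the uncertainty present in the input. They take the medians of all subsets of $n-t$ vectors and let $\rcov$ be the radius of the smallest ball that covers them. The approximation ratio is the distance between the output and the median of the non-faulty vectors, divided by $\rcov$. They show that the safe area algorithm and Krum have unbounded ratio, and they give the bound $2\sqrt d$ for a hyperbox algorithm.

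That work treats all clients equally. It sets aside datasets of different sizes, on the grounds that Byzantine clients could exploit them, for instance by overstating their own. Weighting by dataset size is, however, the standard in federated learning~\cite{fedavg}, and robust federated aggregation uses the weighted geometric median~\cite{rfa}. One might expect the guarantee to carry over as soon as the sizes are known and cannot be falsified. For the mean, this is so.

This paper shows that it is not so for the geometric median, whichever algorithm is used. We construct inputs on which deleting any one client moves the median to almost the same new place. The radius $\rcov$ is then much smaller than the distance moved, and no algorithm can tell whether a client should be deleted at all. We also determine how large this effect can be.

\subsection{Our contributions}

Let $\rho\in[1,\infty]$ bound the ratio of the largest weight to the smallest, and put
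\begin{equation}\label{eq:K}
N=n-t,\qquad \bar\rho=\min\{\rho,\sqrt{2N}\},\qquad K=\frac{\bar\rho N}{2N+\bar\rho^{\,2}}.
\end{equation}
Thus $\bar\rho/4\le K\le\bar\rho/2$, and $K=\sqrt{N/8}$ for unrestricted weights.

\begin{enumerate}
\item We prove that every algorithm has approximation ratio at least $K/2-1$ (Theorem~\ref{thm:lower}). The construction uses three points in the plane and two weights. It assumes no validity condition, and it also applies to a trusted server and to randomized algorithms. To our knowledge, this is the first lower bound for this measure that grows with $n$ and holds for all algorithms.

\item We prove that, in any dimension, all vectors that could be the median of the non-faulty clients lie close to one line segment of length about $K\cdot\rcov$ (Theorem~\ref{thm:segment}). Hence the construction is asymptotically the worst possible, including its constant.

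\item We turn this into an approximate agreement algorithm for $t<n/3$ with ratio $(1+o(1))K/2$ as $K\to\infty$ (Theorem~\ref{thm:alg}). In fixed dimension, the ratio of the weighted hyperbox algorithm is asymptotically twice this optimum (Corollary~\ref{cor:box}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} recalls the aggregation rules and the communication setting. Section~\ref{sec:model} defines the approximation ratio and states the main theorem. Section~\ref{sec:theory} contains the lower bound, the geometric upper bound and the algorithm. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Aggregation rules}

There are $n$ nodes. Node $i$ has an input $v_i\in\R^d$ and a weight $w_i>0$. The weights are known to everyone, and $\max_iw_i\le\rho\min_iw_i$. All norms are Euclidean. For numbers or vectors $a_i$ attached to the nodes, we write $a_I=\sum_{i\in I}a_i$.

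\begin{definition}[Weighted geometric median]
For a nonempty set $I$ of nodes, $\Geo(I)$ is a minimizer of
$F_I(x)=\sum_{i\in I}w_i\|v_i-x\|$. Ties are broken by an arbitrary fixed rule.
\end{definition}

For $x\ne v_i$, let $u_i(x)=(v_i-x)/\|v_i-x\|$. We call $w_iu_i(x)$ the \emph{pull} of node $i$ at $x$, and $h_i(x)=w_i/\|v_i-x\|$ its \emph{stiffness}. We use the standard optimality criterion~\cite{kuhn}: a point $x$ minimizes $F_I$ if and only if
\begin{equation}\label{eq:opt}
\Bigl\|\sum_{i\in I:\,v_i\ne x}w_iu_i(x)\Bigr\|\le\sum_{i\in I:\,v_i=x}w_i .
\end{equation}
The minimizer is unique if this inequality is strict, or if the vectors of $I$ are not collinear.

\subsection{Multidimensional approximate agreement}

At most $t$ nodes are Byzantine, where $1\le t<n/3$. The set $H$ of non-faulty nodes thus has at least $N=n-t$ elements. In the \textbf{centralized setting}, the nodes send their vectors to a server, which produces the output. In the \textbf{decentralized setting}, they broadcast in synchronous rounds, as in~\cite{source}. A message of a non-faulty node reaches everyone. A message of a Byzantine node may reach only some nodes, but all non-faulty recipients obtain the same message. An algorithm \emph{converges} if the distances between the outputs of non-faulty nodes tend to zero with the number of rounds.

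We denote by $V\supseteq H$ the set of nodes whose input reaches the server or, in the decentralized setting, at least one non-faulty node.

\section{Model}\label{sec:model}

\subsection{Approximation of the weighted geometric median}

We use the definition of~\cite{source}, with weighted medians in place of unweighted ones. As there, nodes that send nothing do not enter the definition.

\begin{definition}[Approximation ratio]
Let $\Sgeo=\{\Geo(I): I\subseteq V,\ |I|=N\}$, and let $\rcov$ be the radius of its minimum covering ball. An output is an $\alpha$-approximation if its distance from the true median $\mu^*=\Geo(H)$ is at most $\alpha\cdot\rcov$. The optimal ratio $R(n,t,\rho,d)$ is the infimum of the values $\alpha$ that some algorithm guarantees for all admissible weights, all inputs and all Byzantine behaviors. In the decentralized setting, the algorithm must also converge.
\end{definition}

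Since fewer than $t$ nodes may be faulty, $\mu^*$ ranges over a larger set than $\Sgeo$.

\begin{definition}[Possible true medians]
For $Y\subseteq V$ with $|Y|\ge N$, let $\Sall(Y)=\{\Geo(I): I\subseteq Y,\ |I|\ge N\}$, and let $\ctr(Y)$ be the center of its minimum covering ball. We write $\Sall=\Sall(V)$, and $\rall$ for the radius of the minimum covering ball of $\Sall$.
\end{definition}

For the weighted mean, the two radii coincide. Indeed, the weighted mean of $H$ is a convex combination of the weighted means of its $N$-subsets $I$, with coefficients proportional to $w_I$. The center of the covering ball is therefore a $1$-approximation of the mean for all weights.

\subsection{The optimal approximation ratio}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is a constant $C_\delta$ such that, for all $d\ge2$, $1\le t<n/3$ and $1\le\rho\le\infty$, in both the centralized and the decentralized setting,
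\[
\max\Bigl\{\frac12,\ \frac K2-1\Bigr\}\ \le\ R(n,t,\rho,d)\ \le\ (1+\delta)\frac K2+C_\delta .
\]
In particular, $R(n,t,\rho,d)=\Theta(\min\{\rho,\sqrt n\})$, and $R(n,t,\infty,d)=(1+o(1))\sqrt{(n-t)/32}$ as $n\to\infty$, uniformly in $t$ and $d$.
\end{theorem}

The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:alg} below.

\section{Theoretical analysis}\label{sec:theory}

\subsection{A lower bound for all algorithms}

We start with the usual indistinguishability argument.

\begin{lemma}\label{lem:indist}
Fix admissible weights, a set $V$ and its inputs, with $\rcov>0$. For any $\mu,\mu'\in\Sall$, every algorithm has approximation ratio at least $\|\mu-\mu'\|/(2\rcov)$.
\end{lemma}
\begin{proof}
Let $\mu=\Geo(I)$ and $\mu'=\Geo(I')$ with $|I|,|I'|\ge N$. Let the nodes of $V$ follow the protocol and let the others stay silent. This execution is admissible both with $H=I$ and with $H=I'$. Since $N>n/2$, some node is non-faulty in both cases. Its output, or that of the server, is at distance at least $\|\mu-\mu'\|/2$ from $\mu$ or from $\mu'$. For a randomized algorithm, the same holds for the expected distance.
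\end{proof}

In our construction, a group of light nodes pulls along the horizontal axis, against two groups of heavy nodes placed symmetrically about it. Deleting a light node weakens this pull. Deleting a heavy node moves the median sideways, which turns the pull of the light nodes and so also weakens its horizontal component. We choose the heavy weight so that the two deletions have the same horizontal effect.

\begin{lemma}\label{lem:construction}
Let $\ell,M\ge2$ be integers and $W=\sqrt{2\ell-1+(\ell-1)^2/M}$. There are inputs in $\R^2$ for a set $V$ of $\ell$ nodes of weight $1$ and $2M$ nodes of weight $W$ such that, with $N=|V|-1$, we have $\rcov>0$ and
\[
\|\Geo(V)-x\|>\sqrt{\ell^2/W^2-1}\cdot\rcov
\]
for every $x$ in the smallest coordinate-parallel box containing $\Sgeo$.
\end{lemma}
\begin{proof}
Note that $1<W<\ell$. Place $M$ heavy nodes at each of $P_\pm=(0,\pm1)$, and let $u_\pm(X)$ be the unit vector from $X$ toward $P_\pm$. Put $\beta=(\ell-1)/(MW)\in(0,1)$ and
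\[
\Gamma=\{X: X_1<0,\ \|u_+(X)+u_-(X)\|=\beta\}.
\]
These are the points of the left half-plane that see $P_+P_-$ under a given angle. Hence $\Gamma$ is a circular arc, symmetric about the horizontal axis, which it meets in its leftmost point $Q$.

Let $G(X)=W\bigl(Mu_+(X)+(M-1)u_-(X)\bigr)$ be the pull of the heavy nodes when one node at $P_-$ is deleted. For $X\in\Gamma$, the choice of $W$ gives
\begin{equation}\label{eq:arc}
\|G(X)\|^2=W^2\bigl(1+M(M-1)\beta^2\bigr)=W^2+\frac{M-1}{M}(\ell-1)^2=\ell^2 .
\end{equation}
At $Q$, the coordinates of $G$ satisfy $G_1(Q)>0$ and $0<G_2(Q)<W$. Thus
$\gamma:=G_1(Q)/G_2(Q)>\sqrt{\ell^2/W^2-1}$.

For small $y>0$, let $X=Q+(O(y^2),y)$ be the point of $\Gamma$ at height $y$. Place all light nodes at
\[
Z=X-\frac{y}{G_2(X)}\,G(X)=Q-\bigl(\gamma y+O(y^2),\,0\bigr).
\]
Here $\ell$ and $M$ are fixed and $y\to0$. The points $Z,P_+,P_-$ are not collinear and each carries at least two nodes, so all medians below are unique. We identify them using~\eqref{eq:opt}.

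\textbf{Deleting a heavy node.} At $X$, the pull of the light nodes has norm $\ell$ and is opposite to $G(X)$. By~\eqref{eq:arc}, the two cancel. So deleting a node at $P_-$ gives the median $X$, and deleting a node at $P_+$ gives its mirror image $X'$.

\textbf{Deleting a light node.} At $Q$, the heavy nodes pull with $(MW\beta,0)=(\ell-1,0)$, and the remaining light nodes pull with $(1-\ell,0)$. So the median is $Q$.

\textbf{Deleting no node.} The norm of the pull of all heavy nodes at $Z$ tends to $\ell-1$ as $y\to0$. For small $y$ it is less than $\ell$, so $\Geo(V)=Z$.

Therefore $\Sgeo=\{Q,X,X'\}$ and $0<\rcov\le\|X-Q\|=y+O(y^2)$. No point of the box around $\Sgeo$ lies to the left of $Q$, so each is at distance at least $\gamma y-O(y^2)$ from $Z$. The claim follows for small $y$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $d\ge2$, every algorithm has approximation ratio at least $\max\{1/2,\,K/2-1\}$.
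\end{theorem}
\begin{proof}
We take $|V|=N+1$, and give weight $1$ to the other $t-1$ nodes.

First, place nodes of weight $1$ at the vertices of a regular $(N+1)$-gon. Deleting a vertex moves the median off the center, so by symmetry $\rcov>0$. Some two points of $\Sgeo$ are at distance at least $\rcov$, and Lemma~\ref{lem:indist} gives the bound $1/2$. We may now assume $K\ge3$, and hence $\bar\rho\ge6$.

Put $\ell_0=K\bar\rho$, so that $18\le\ell_0\le N/2$. Let $\ell\in(\ell_0-2,\ell_0]$ be the integer with the parity of $N+1$, and let $M=(N+1-\ell)/2$. Then $\ell,M\ge2$, and by~\eqref{eq:K}
\[
W^2\le2\ell_0+\frac{2\ell_0^2}{N-\ell_0}=\frac{2\ell_0N}{N-\ell_0}=\bar\rho^{\,2}.
\]
So the weights of Lemma~\ref{lem:construction} are admissible. Moreover,
$\sqrt{\ell^2/W^2-1}\ge\ell/W-1\ge(\ell_0-2)/\bar\rho-1\ge K-2$.
Apply Lemma~\ref{lem:indist} to $\Geo(V)$ and any point of $\Sgeo$.
\end{proof}

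No node dominates in this instance: each has at most three times the average weight. For a concrete case of Lemma~\ref{lem:construction}, take $t=1$, $157$ nodes of weight $1$ and $156$ nodes of weight $25$. Every algorithm then has ratio above $3$ in the plane, whereas $2\sqrt d<2.83$.

\begin{remark}
Silent nodes are not essential. Let the other $t-1$ nodes send $Q$ and have weight $3W$, which triples the weight ratio. The total pull of the original nodes at $Q$ has norm $1$. An $N$-set with $j\ge1$ of the new nodes omits $j+1$ original ones, so its original nodes pull at $Q$ with norm at most $1+(j+1)W<3jW$. Its median is thus $Q$, and $\Sgeo$ is unchanged.
\end{remark}

\begin{remark}
The analysis in~\cite{source} rests on the statement that $\mu^*$ lies in the convex hull of $\Sgeo$ (Lemma~3.2 in the arXiv version). We do not use it, because it fails even for equal weights. Take $t=1$, five nodes at each of $P_\pm$, and two nodes at a point $Z$ where $\psi:=\|u_++u_-\|$ equals $2/5$. By~\eqref{eq:opt}, the median of all twelve nodes is $Z$, while every point of $\Sgeo\setminus\{P_+,P_-\}$ satisfies $5\psi\le1$ or $1+20\psi^2\le4$. So $\Sgeo$ lies in the convex lens $\{\psi^2\le3/20\}\cup\{P_+,P_-\}$, which does not contain $Z$.
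\end{remark}

\subsection{Location of the true geometric median}

We now show that neither more dimensions, more faults nor more weight levels lead to an asymptotically worse instance.

\begin{theorem}\label{thm:segment}
For every $\eta\in(0,1/10]$ there is $k_0=k_0(\eta)$ with the following property. Let $k=\max\{K,k_0\}$, and let $\Sgeo$ be contained in a ball $B$ with center $c$ and radius $r>0$. Then there is a segment of length $kr$ starting at $c$ such that every point of $\Sall$ is within distance $3\eta kr$ of it.
\end{theorem}

For the rest of this subsection, we fix $\eta$ and scale the inputs so that $r=1/k$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\eta$. By taking $k_0$ large, we may assume that $r$ is as small as needed in terms of $\eta$.

The value of $K$ enters through the following optimization.

\begin{lemma}\label{lem:K}
If $\xi>0$ and $q\in[0,1]$ satisfy $2\xi/\rho\le q$ and $2\xi^2/N\le q(1-q)$, then $\xi\le K$.
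\end{lemma}
\begin{proof}
The second inequality gives $\xi\le\sqrt{N/8}$, which settles the case $\rho\ge\sqrt{2N}$. Otherwise $q_0=2K/\rho$ satisfies $q_0\ge1/2$ and $q_0(1-q_0)=2K^2/N$. If $\xi>K$, then $q>q_0$, and so $q(1-q)<2K^2/N<2\xi^2/N$, a contradiction.
\end{proof}

The next lemma is the core of the argument. It treats the case in which no input is close to $c$, and shows that a distant median forces a group of nodes that behaves like the light nodes of Lemma~\ref{lem:construction}.

\begin{lemma}\label{lem:key}
Let $U\subseteq V$ satisfy $|U|>N$ and $\|v_i-c\|\ge\eta$ for all $i\in U$. Let $x$ satisfy $\|x-c\|>3\eta$ and $F_U(x)\le\min_BF_U$. Then $\|x-c\|\le1+\eta$, and there is a set $A\subseteq U$ with
\[
h_A(c)\ge\tfrac34h_U(c)\qquad\text{and}\qquad\Bigl\|u_i(c)-\frac{x-c}{\|x-c\|}\Bigr\|\le\eta\quad\text{for all }i\in A.
\]
\end{lemma}
\begin{proof}
Let $s=|U|-N$, so $1\le s\le t<N$. Throughout, $T$ denotes an $s$-subset of $U$, $I=U\setminus T$, and $p_T=\Geo(I)\in B$. Expectations are over a uniformly random $T$.

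Move the origin to $\E p_T\in B$. Then $\E p_T=0$, $\|p_T\|\le2r$, and $F_U(x)\le F_U(0)$. If $\|x\|>2$, replace $x$ by $2x/\|x\|$, which preserves the last inequality by convexity. We will show that $\Delta:=\|x\|\in[2\eta,2]$ is at most $1+O(r)$, so that in fact no replacement took place.

Let $e=x/\Delta$, and let ${}^\perp$ denote the component orthogonal to $e$. Write $L_i=\|v_i\|\ge\eta/2$, $u_i=u_i(0)$ and $h_i=w_i/L_i$, and let $\theta_i\in[0,\pi]$ be the angle between $u_i$ and $e$. Scale the weights so that $h_U=1$, and let $w_{\min}$ and $w_{\max}$ be the extreme weights in $U$. Finally, put
\[
y_T=p_T^\perp,\qquad\tau=\max_T\|y_T\|\le2r,\qquad\sigma^2=\E\|y_T\|^2 .
\]

\textbf{Expansion of one pull.}
Fix $i\in U$ and $T$, and let $z=p_T-\ip{u_i}{p_T}u_i$. Then $u_i(p_T)=(u_i-\zeta)/\sqrt{1+\|\zeta\|^2}$ with $\zeta=z/(L_i-\ip{u_i}{p_T})$. Hence, with scalar error terms,
\begin{equation}\label{eq:expand}
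u_i(p_T)=u_i-(1+O(r))\frac{z}{L_i}-(1+O(r))\frac{\|z\|^2}{2L_i^2}\,u_i .
\end{equation}
We have $z=\ip{p_T}{e}(e-\cos\theta_i\,u_i)+y_T-\ip{u_i}{y_T}u_i$, where $\|e-\cos\theta_i\,u_i\|=\sin\theta_i$ and $|\ip{u_i}{y_T}|\le\tau\sin\theta_i$. Therefore
\begin{equation}\label{eq:z}
\|z-y_T\|\le4r\sin\theta_i,\qquad
\ip ze=\ip{p_T}{e}\sin^2\theta_i-\cos\theta_i\ip{u_i^\perp}{y_T}.
\end{equation}
No input of $U$ lies in $B$, so~\eqref{eq:opt} gives
\begin{equation}\label{eq:balance}
\sum_{i\in I}w_iu_i(p_T)=0 .
\end{equation}

\textbf{The stiffness is concentrated on the axis.}
For $p\neq v_i$ and any $x'$, define
\[
D_i(x',p)=w_i\bigl(\|v_i-x'\|-\ip{u_i(p)}{v_i-x'}\bigr)=\tfrac12w_i\|v_i-x'\|\,\|u_i(x')-u_i(p)\|^2,
\]
which is $0$ if $x'=v_i$. By~\eqref{eq:balance},
\[
\sum_{i\in I}D_i(x,p_T)-\sum_{i\in I}D_i(0,p_T)=F_I(x)-F_I(0).
\]
The expectation of the right side is $\frac N{|U|}(F_U(x)-F_U(0))\le0$. By~\eqref{eq:expand} and $\|v_i-x\|=O(L_i)$,
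\[
D_i(0,p_T)=O(h_i\|z\|^2),\qquad D_i(x,0)\le2D_i(x,p_T)+O(h_i\|z\|^2),
\]
and $\|z\|^2=O(\tau^2+r^2\sin^2\theta_i)$ by~\eqref{eq:z}. We sum over $I$ and take expectations. Each node is in $I$ with probability at least $1/2$, so
\[
\sum_{i\in U}D_i(x,0)=O\Bigl(\tau^2+r^2\sum_{i\in U}h_i\sin^2\theta_i\Bigr).
\]
On the other hand, $v_i-x$ has component $L_i-\Delta\cos\theta_i$ along $u_i$, and an orthogonal component of norm $\Delta\sin\theta_i$. It follows that
\[
D_i(x,0)\ge\frac{w_i\Delta^2\sin^2\theta_i}{2(L_i+2)}=\Omega(h_i\sin^2\theta_i)
\qquad\text{and}\qquad D_i(x,0)\ge w_i(\Delta\cos\theta_i-L_i)_+ .
\]
Since $r$ is small and $w_i=\Omega(h_i)$, we obtain
\begin{equation}\label{eq:axis}
\sum_{i\in U}h_i\sin^2\theta_i=O(\tau^2),\qquad\sum_{i\in U}h_i(\Delta\cos\theta_i-L_i)_+=O(\tau^2).
\end{equation}
By the Cauchy--Schwarz inequality, also $\sum_{i\in U}h_i\sin\theta_i=O(\tau)$.

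\textbf{Balance across and along the axis.}
Define
\[
g_i=w_iu_i^\perp,\qquad a_i=w_i\cos\theta_i,\qquad b_i=h_i\cos\theta_i\,u_i^\perp,\qquad\kappa_i=h_i\cos\theta_i/L_i .
\]
Insert~\eqref{eq:expand} and~\eqref{eq:z} into~\eqref{eq:balance}. Node $i$ contributes an error $O(rh_i(\tau+\sin\theta_i))$ orthogonally to $e$, and an error $O(rh_i(\tau+\sin\theta_i)^2)$ along $e$. By~\eqref{eq:axis}, for every $T$,
\begin{equation}\label{eq:two}
g_I=h_I\,y_T+O(r\tau),\qquad a_I=-\ip{b_I}{y_T}+\tfrac12\kappa_I\|y_T\|^2+O(r\tau^2),
\end{equation}
where $b_I=O(\tau)$ and $\kappa_I=O(1)$.

In particular, $a_I=O(\tau^2)$ for all $N$-subsets of $U$ and, by averaging, for all larger subsets. Taking complements gives $a_{T'}=O(\tau^2)$ whenever $|T'|\le s$. We apply this separately to the nodes with $a_i\ge0$ and with $a_i<0$, and use $h_i\le h_i\sin^2\theta_i+|a_i|/L_i$. This yields
\begin{equation}\label{eq:small}
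\sum_{i\in T'}|a_i|=O(\tau^2)\quad\text{and}\quad h_{T'}=O(\tau^2)\qquad\text{for all }T'\subseteq U\text{ with }|T'|\le s .
\end{equation}
Hence $s/|U|=\E h_T=O(\tau^2)$. Also, $h_I,b_I,\kappa_I$ may be replaced by $1,b_U,\kappa_U$ in~\eqref{eq:two}, within the stated errors.

We now take expectations in~\eqref{eq:two}. Since $\E y_T=0$, we get $g_U=O(r\tau)$ and $a_U=\frac12\kappa_U\sigma^2+O(r\tau^2)$. The second bound in~\eqref{eq:axis} gives $\kappa_U\le1/\Delta+O(\tau^2)$, and convexity gives $0\ge F_U(x)-F_U(0)\ge-\Delta a_U$. Altogether,
\begin{equation}\label{eq:summary}
y_T=-g_T+O(r\tau),\qquad0\le a_U\le\frac{\sigma^2}{2\Delta}+O(r\tau^2).
\end{equation}
The first relation implies $\tau\le2sw_{\max}$.

\textbf{The nodes near the axis are light.}
Let $A^\pm=\{i\in U:\sin^2\theta_i\le r,\ \pm\cos\theta_i>0\}$. By~\eqref{eq:axis}, $h_{A^+}+h_{A^-}=1-O(r)$. If $T\subseteq A^\pm$, then $(1-r)w_T\le\pm a_T\le w_T$, so $w_T=O(\tau^2)$ by~\eqref{eq:small}. Then $y_T=O(r\tau)$ by~\eqref{eq:summary}, and $a_U-a_T=a_I=O(r\tau^2)$ by~\eqref{eq:two}. Thus
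\begin{equation}\label{eq:light}
y_T=O(r\tau)\quad\text{and}\quad\pm w_T=a_U+O(r\tau^2)\qquad\text{for all }T\subseteq A^\pm .
\end{equation}

We claim that $|A^-|<s$. Otherwise~\eqref{eq:light} and $a_U\ge0$ give $a_U=O(r\tau^2)$. One of the two sets $A^\pm$, call it $A^*$, has stiffness at least $1/3$, and hence more than $s$ elements by~\eqref{eq:small}. All $T\subseteq A^*$ satisfy $w_T=O(r\tau^2)$. Averaging $h_T=O(r^3)$ over these sets gives $s/|A^*|=O(r^3)$, so $N=\Omega(k^3)$. Moreover, $sw_{\min}=O(r\tau^2)=O(r^2sw_{\max})$, so $\rho=\Omega(k^2)$. Hence $K\ge\bar\rho/4=\Omega(k^{3/2})$, which contradicts $K\le k$ when $k_0$ is large.

Set $A=A^+$. By the claim and~\eqref{eq:small}, $h_A=1-O(r)$ and $|A|>s$. By the second bound in~\eqref{eq:axis}, $w_A=\sum_{i\in A}h_iL_i\ge\Delta-O(r)$. Averaging~\eqref{eq:light} over $T\subseteq A$ and using~\eqref{eq:summary}, we find
\begin{equation}\label{eq:weight}
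s\,w_{\min}\le\frac{s\,w_A}{|A|}\le\frac{\sigma^2}{2\Delta}+O(r\tau^2).
\end{equation}

\textbf{Counting the nodes.}
Write $|A|=(1-q)|U|$. Since $\E y_T=0$ and $\|y_T-c^\perp\|\le r$,
\[
\sigma^2=\E\ip{y_T}{y_T-c^\perp}\le r\,\E\|y_T\| .
\]
We bound $\E\|y_T\|$ in two ways. First, $w_{T\cap A}=O(\tau^2)$ by~\eqref{eq:small}, so~\eqref{eq:summary} gives $\E\|y_T\|\le\E w_{T\setminus A}+O(r\tau)\le sw_{\max}(q+O(r))$. Thus
\[
\sigma^2\le rs\,w_{\max}(q+O(r)).
\]
Second, $\Pr[T\not\subseteq A]\le sq$, so~\eqref{eq:light} and the Cauchy--Schwarz inequality give $\E\|y_T\|\le\sqrt{sq}\,\sigma+O(r^2)$. Thus $\sigma^2\le\frac12(sqr^2+\sigma^2)+O(r^3)$, and so
\[
\sigma^2\le sr^2(q+O(r)).
\]
We insert these two bounds into~\eqref{eq:weight}. Using $\tau\le\min\{2r,2sw_{\max}\}$, $w_A\ge\Delta-O(r)$ and $|U|=(1+O(r))N$, we obtain a constant $C=C(\eta)$ with
\[
\frac{2\Delta k}{\rho}\le q+Cr,\qquad\frac{2(\Delta k)^2}{N}\le q(1-q)+Cr .
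\]
The number $q'=(q+2Cr)/(1+4Cr)$ is a convex combination of $q$ and $1/2$. By concavity, $q'(1-q')\ge(q(1-q)+Cr)/(1+4Cr)$. Lemma~\ref{lem:K} therefore applies to $q'$ and $\xi=\Delta k/(1+4Cr)$. It gives $\xi\le K\le k$, that is, $\Delta\le1+4Cr$.

Finally, $\|c\|\le r$. Measuring from $c$ instead of the origin changes $\Delta$ and the unit vectors by $O(r)$, and each stiffness by a factor $1+O(r)$. Since $h_A=1-O(r)$ and $\|u_i-e\|=O(\sqrt r)$ on $A$, all claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
Let $J=\{i\in V:\|v_i-c\|<\eta\}$. Call $x\in\Sall$ \emph{distant} if $\|x-c\|>3\eta$. The other points of $\Sall$ are close enough to any segment starting at $c$.

\textbf{Distance from the center.}
Let $x=\Geo(Y)$ be distant, where $|Y|\ge N$. For $j\in J$ and $p\in B$, we have $\|v_j-p\|<2\eta<\|v_j-x\|$. As $F_Y(x)\le F_Y(p)$, every set $U$ with $Y\setminus J\subseteq U\subseteq Y$ satisfies $F_U(x)\le F_U(p)$, strictly if $U\neq Y$. No such set has exactly $N$ elements: otherwise $p=\Geo(U)$ lies in $B$, and we get either $x=p$ or $F_U(x)<F_U(p)$. Hence $U=Y\setminus J$ has more than $N$ elements, and Lemma~\ref{lem:key} applies to $U$ and $x$. In particular, $\|x-c\|\le1+\eta$.

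\textbf{A common direction.}
Let $x,x'$ be distant, let $e,e'$ be their directions from $c$, and let $A\subseteq U$ and $A'\subseteq U'$ be the sets obtained above. All stiffnesses are now taken at $c$. By symmetry, assume $h_{U'}\le h_U$.

If $I\subseteq V\setminus J$ has $N$ elements, its pulls cancel at $p=\Geo(I)\in B$, and $\|u_i(c)-u_i(p)\|\le2r/\|v_i-c\|$. Hence
\[
\Bigl\|\sum_{i\in I}w_iu_i(c)\Bigr\|\le2r\,h_I .
\]
By averaging, this also holds for larger subsets of $V\setminus J$. Applying it to $U'$ and to $U'\cup A$ shows that the pull of $A\setminus U'$ at $c$ has norm at most $6rh_U$. Its component along $e$ is at least $(1-\eta)w_{A\setminus U'}\ge(1-\eta)\eta\,h_{A\setminus U'}$. So $h_{A\setminus U'}=O(r)h_U$, and
\[
h_{A\cap U'}\ge\tfrac12h_U\ge\tfrac12h_{U'} .
\]
Since $h_{A'}\ge\frac34h_{U'}$, the sets $A$ and $A'$ share a node. This gives $\|e-e'\|\le2\eta$.

Fix the direction $e$ of one distant point, if there is any. Every distant point is then within $\eta+2\eta$ of the segment $[c,c+e]$.
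\end{proof}

\begin{corollary}\label{cor:radius}
For every $\delta>0$ there is $C_\delta$ such that $\rall\le\bigl((1+\delta)K/2+C_\delta\bigr)\rcov$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:segment} gives $\rall\le(\frac12+3\eta)(K+k_0)\,r$ for every $r>\rcov$. Take $\eta=\min\{\delta/6,1/10\}$ and let $r\to\rcov$.
\end{proof}

\subsection{Approximate agreement with an asymptotically optimal ratio}

A server can output $\ctr(V)$, which is within $\rall$ of $\mu^*$. In the decentralized setting, the nodes see different subsets of $V$, and agreeing coordinate by coordinate on their local centers could increase the error. Algorithm~\ref{alg} instead lets them agree on the extent to which each input is included. It combines three known ideas: graded broadcast~\cite{gradecast}, approximate agreement on one inclusion value per node~\cite{coin}, and the Lov\'asz extension of a set function~\cite{lovasz}.

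\begin{algorithm}[tbh]
\caption{Approximate agreement on the weighted geometric median (code for node $i$)}\label{alg}
\begin{algorithmic}[1]
\State Broadcast $v_i$.
\State Broadcast the list of all pairs $(j,v_j)$ received in line 1.
\State Store each pair that occurs in at least $t+1$ received lists.
\State For each $j$, set $\lambda_j=1$ if some pair $(j,v_j)$ occurs in at least $n-t$ lists, and $\lambda_j=0$ otherwise.
\For{$m$ rounds}
\State Broadcast $(\lambda_1,\dots,\lambda_n)$, and read missing values as $0$.
\State For each $j$, drop the $t$ smallest and $t$ largest values; set $\lambda_j$ to the midpoint of the remaining range.
\EndFor
\State Output $\int_0^1\ctr(\{j:\lambda_j\ge\xi\})\,d\xi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In Algorithm~\ref{alg}, the outputs of non-faulty nodes are within $\rall$ of $\mu^*$ and within $2^{1-m}n\,\rall$ of each other. Hence the algorithm converges, and its approximation ratio, like that of the server that outputs $\ctr(V)$, is at most $(1+\delta)K/2+C_\delta$.
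\end{theorem}
\begin{proof}
\textbf{The output is well defined.}
A stored pair occurs in the list of a non-faulty node, so it consists of a node of $V$ and the input that this node broadcast. If a non-faulty node sets $\lambda_j=1$ in line~4, then the pair occurs in at least $n-2t\ge t+1$ lists of non-faulty nodes, and all non-faulty nodes store it. If $j\in H$, all of them set $\lambda_j=1$.

The loop is one-dimensional approximate agreement~\cite{dolev}. For each $j$, every trimmed range lies in the range of the non-faulty values and contains the $(t+1)$-st smallest of them. So the new values stay in that range, and their spread is at least halved in each round. At the end, $\lambda_j=1$ for $j\in H$, and $\lambda_j>0$ only for inputs that all non-faulty nodes have stored. For $\xi\in(0,1]$, the set $Y=\{j:\lambda_j\ge\xi\}$ thus satisfies $H\subseteq Y\subseteq V$, and the node can compute $\ctr(Y)$.

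\textbf{Approximation ratio.}
For each such $Y$ we have $\mu^*\in\Sall(Y)\subseteq\Sall$, so $\|\ctr(Y)-\mu^*\|\le\rall$. The output is an average of these centers and satisfies the same bound. Corollary~\ref{cor:radius} gives the ratio.

\textbf{Convergence.}
The final values of $\lambda_j$ at two non-faulty nodes differ by at most $2^{-m}$. Their sets $Y$ therefore coincide outside a set of $\xi$ of measure at most $n2^{-m}$, on which the integrands differ by at most $2\rall$.
\end{proof}

We finally return to the hyperbox algorithm of~\cite{source}, run with weighted medians. Its first round selects a point of the smallest coordinate-parallel box $\mathrm{GH}$ containing $\Sgeo$. Later rounds stay in the bounding box of the non-faulty vectors, so every output lies in $\mathrm{GH}$.

\begin{corollary}\label{cor:box}
Let $d\ge2$ and $K\ge3$. Every algorithm whose outputs lie in $\mathrm{GH}$ has approximation ratio between $K-2$ and $(1+\delta)K+2C_\delta+\sqrt d$.
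\end{corollary}
\begin{proof}
For the lower bound, apply Lemma~\ref{lem:construction} with the parameters from Theorem~\ref{thm:lower} and with $H=V$. For the upper bound, let $c$ be the center of the minimum covering ball of $\Sgeo$. Every point of $\mathrm{GH}$ is within $\sqrt d\cdot\rcov$ of $c$. Since $c$ lies in the convex hull of $\Sgeo\subseteq\Sall$, we also have $\|c-\mu^*\|\le2\rall$. Now apply Corollary~\ref{cor:radius}.
\end{proof}

\section{Related work}\label{sec:related}

\textbf{Approximation ratios under Byzantine faults.}
Cambus and Melnyk~\cite{centroid} introduced the approximation measure for the mean. The averaging identity in Section~\ref{sec:model} is the weighted form of their Observation~3.5, and Lemma~\ref{lem:indist} follows their use of undetectable faults. They prove a lower bound of $2d$ under convex validity. Cambus et al.~\cite{centroidFL} add a lower bound of order $\sqrt{\min\{n/t,d\}}$ under box validity. Both bounds are caused by the validity condition, since ratio $1$ is achievable without it. The closest work to ours is~\cite{source}, which transfers the measure to the unweighted geometric median. Its negative results concern particular algorithms.

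\textbf{Multidimensional approximate agreement.}
Agreement in the convex hull of the non-faulty inputs requires $n>(d+1)t$~\cite{mendes}. Recent work replaces the hull by a multiple of the minimum enclosing ball of these inputs. The geometric median satisfies such a condition~\cite{practical}, and approximate agreement with a constant multiple is possible for $n>3t$~\cite{ball}. These guarantees are relative to the spread of the inputs, which can be arbitrarily larger than $\rcov$, so they do not by themselves bound the ratio studied here.

\textbf{Weights in federated learning.}
Pillutla et al.~\cite{rfa} aggregate with the weighted geometric median. Shi et al.~\cite{shi} and Portnoy et al.~\cite{portnoy} consider clients that misreport their dataset size, and the latter truncate the weights to limit the Byzantine share. Malkani~\cite{malkani} compares weighted and unweighted robust rules in small federations. The danger studied in these works is that faulty clients hold too much weight. Our lower bound applies even when the only faulty client has the smallest weight in the system.

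\textbf{Geometry of the median.}
Locating the weighted median of three points by circular arcs is classical, and goes back to Launhardt and to Pick's appendix in~\cite{weber}. El-Mhamdi et al.~\cite{strategy} use unit pulls and a local expansion of the objective to study how far one voter can move the median. Our upper bound shares this viewpoint, but it applies to arbitrary inputs and depends on the second-order change of the pull along the axis.

\section{Conclusion}\label{sec:conclusion}

We determined the optimal approximation ratio for the weighted geometric median, up to lower-order terms. It is governed by the imbalance of the weights and by the number of clients, and it is essentially the same in the plane as in any higher dimension. A ratio independent of $n$, such as $2\sqrt d$, can thus be guaranteed for all weights of imbalance at most $\rho$ only if $\rho$ is bounded, even when nobody can lie about the weights.

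The lower bound concerns the error relative to $\rcov$. It does not say that the absolute error is large or that training fails. It shows that $\rcov$ can underestimate the unavoidable error by a factor of order $\sqrt n$, so that $\rall$ is the appropriate reference for unbalanced data. Algorithm~\ref{alg} has error at most $\rall$. Like the hyperbox algorithm, it evaluates exponentially many medians, and it does not enforce box validity. It would be interesting to know the best ratio achievable in polynomial time, and the optimal ratio for a given weight vector.

\end{document}
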